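\documentclass[a4paper]{lipics-v2021}
\usepackage{amssymb,amsmath,amsthm}
\hideLIPIcs
\nolinenumbers

\title{Polynomial Refutations for All Unsatisfiable CNFs by Conjoining and Quantifying Nondeterministic BDDs}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Conjoining and Quantifying Nondeterministic BDDs}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Proof complexity}
\keywords{Binary decision diagrams, quantifier elimination, weakening, pigeonhole principle}

\newcommand{\var}{\operatorname{var}}
\newcommand{\Proj}{\text{OBDD}(\land,\exists)}
\newcommand{\Weak}{\text{OBDD}(\land,\text{w})}
\newcommand{\NBP}{\text{1-NBP}(\land,\exists)}
\newcommand{\PHP}{\text{-PHP}}

\begin{document}

\maketitle

\begin{abstract}
BDD-based bucket elimination refutes CNF-formulas with two operations, conjunction and existential quantification. We ask what these operations can do when intermediate results may be reused and variables may be quantified repeatedly. We prove that, if the BDDs may be nondeterministic, then \emph{every} unsatisfiable CNF-formula has a refutation of polynomial size, for every variable order and without weakening or new variables. In particular, the system $\NBP$ of Buss, Itsykson, Knop, Riazanov and Sokolov is polynomially bounded, although it has exponential lower bounds when only a small fraction of the variables may be quantified. Its inferences are coNP-hard to check, so the result has no bearing on NP versus coNP. Our construction also gives two results for the usual, efficiently checkable system $\Proj$ with deterministic BDDs. This system polynomially simulates the weakening rule on Tseitin encodings of circuits with binary AND- and OR-gates and negated wires. It also refutes every restriction of the pigeonhole principle in polynomial size, for every variable order.
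\end{abstract}

\section{Introduction}

A number of SAT-solvers represent their intermediate results by binary decision diagrams (BDDs)~\cite{Bryant86} and manipulate them with only two operations: they conjoin two BDDs, or they existentially quantify a variable in a BDD. The best known scheme of this kind is \emph{bucket elimination}~\cite{PanV05,BryantH21}, which treats the variables one by one, conjoining everything that mentions the current variable and then quantifying it. If the two operations may instead be applied freely to all BDDs computed so far, one gets the proof system $\Proj$ of Atserias, Kolaitis and Vardi~\cite{AtseriasKV04}. These authors also introduced the system $\Weak$, whose \emph{weakening} rule allows passing from a BDD to any BDD that it implies.

Weakening is what makes counting arguments easy, since it lets a proof keep an inequality and forget everything else. Quantification is exact: it keeps all information about the remaining variables, useful or not. A result of Mengel~\cite{Mengel23} shows the price of this. Bucket elimination with two suitable variable orders solves the pigeonhole principle in polynomial time, but after some variables are fixed, the same orders produce a function that has no small rectangle cover and hence no small BDD. Exponential lower bounds are also known for elimination algorithms that may change the order during their run~\cite{ItsyksonKRS20,ItsyksonO24}. One might expect that, on sufficiently hard formulas, functions without small rectangle covers appear however the two operations are scheduled.

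We show that this never has to happen. Our main result, Theorem~\ref{thm:main}, is that every unsatisfiable CNF-formula has a polynomial size refutation by conjunction and quantification in which the lines are \emph{nondeterministic} BDDs, all in one arbitrarily prescribed order. The lines can even be chosen to have small rectangle covers for all partitions of the variables at once. The result is about the size of lines and does not give short certificates of unsatisfiability: testing equivalence of nondeterministic BDDs is coNP-hard, and our construction of the refutation is not efficient.

We then apply the same technique to ordinary deterministic BDDs, for which refutations can be checked in polynomial time. Theorem~\ref{thm:circuits} shows that, on Tseitin encodings of circuits with binary AND- and OR-gates and negated wires, every $\Weak$-refutation can be turned in polynomial time into an $\Proj$-refutation with the same order. So the two systems are equivalent as proof systems for the unsatisfiability of such circuits. Theorem~\ref{thm:php} shows that $\Proj$ refutes all unsatisfiable graph pigeonhole formulas, and all their restrictions, in polynomial size for every order. The earlier upper bounds of~\cite{ChenZ09,Mengel23} are for the complete graph and a specific order. Mengel asked if bucket elimination can handle every graph. Our refutations are not runs of that algorithm, so we answer the question for the underlying proof system only.

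The idea behind all three results is to move the ability to weaken through the Boolean cube. We first use resolution to derive a set of clauses with exactly one model~$b$. We then show that three variables of the formula can serve as scratch space for forming disjunctions of lines. Finally, any assignment other than $b$ falsifies one of the derived clauses, and repairing that clause brings it closer to~$b$. One conjunction and one quantification perform this repair, which lets us extend weakening from the assignments at distance $k$ from~$b$ to those at distance $k+1$.

The closest earlier work is that of Buss, Itsykson, Knop, Riazanov and Sokolov~\cite{BussIKRS21}. To obtain lower bounds that survive changes of the order, they studied the system $\NBP$, whose lines are nondeterministic read-once branching programs. They proved exponential lower bounds for it when at most a small constant fraction of the variables is ever quantified. To our knowledge, the unrestricted case has remained open. Since nondeterministic BDDs are such programs, Theorem~\ref{thm:main} settles it: there is no superpolynomial lower bound for any family of formulas. For deterministic BDDs in one order, in contrast, there are exponential lower bounds even with weakening~\cite{Krajicek08}. See~\cite{BerkholzM26} for a discussion of which representations give checkable proofs.

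Our proofs borrow several known devices. Slice functions are due to Berkowitz~\cite{Berkowitz82}, walking towards a fixed model is the basis of the analysis of local search in~\cite{Papadimitriou91,Schoening99}, and implication graphs come from~\cite{AspvallPT79}. Freeing a variable by Davis--Putnam elimination in order to use it as scratch space appears in work on DRAT without new variables~\cite{BussT21,Chi26}. There, redundancy rules can give the freed variable a new meaning. We have no such rules, and have to derive every clause on the scratch variables from the input.

\section{Preliminaries}

A \emph{clause} is a disjunction of literals on distinct variables, also viewed as a set, and a \emph{term} is a conjunction of such literals. The complement of a literal $u$ is $\bar u$. For a CNF-formula~$F$ we write $X=\var(F)$ for its set of variables, $n$ for $|X|$ and $m$ for the number of clauses. For $V\subseteq X$, the formula $F[V]$ consists of the clauses that have all their variables in~$V$. If $\rho$ is a partial assignment, then $f|_\rho$ is the restriction of a function or formula $f$ by $\rho$, and $t_\rho$ is the term satisfied exactly by the extensions of $\rho$. We say that $\rho$ satisfies a clause if it makes one of its literals true. A \emph{resolution step} derives the clause $C\lor D$ from $C\lor x$ and $D\lor\bar x$. Resolution is always meant without weakening.

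Fix a variable order $\pi$. A \emph{nondeterministic BDD}, for short a \emph{diagram}, is a directed acyclic graph with one source and with sinks labeled $0$ or $1$. Each inner node is either a decision node, which has a variable, a $0$-successor and a $1$-successor, or a $\lor$-node, which has two successors. On every path, the variables are distinct and appear in the order~$\pi$. An assignment is accepted if some path from the source to a $1$-sink is consistent with it. The size is the number of nodes. A diagram without $\lor$-nodes is \emph{deterministic}, and is an ordinary BDD.

We use the following standard facts. Restriction does not increase the size. The conjunction and the disjunction of diagrams of sizes $s$ and $s'$ have diagrams of size $O(ss')$, which can be computed in polynomial time and are deterministic if the inputs are. In every order, clauses and terms have BDDs of size $O(n)$, and functions that only depend on the number of ones in a set of variables have BDDs of size $O(n^2)$. A DNF has a diagram of linear size in every order, with $\lor$-nodes at the top and one path for every term.

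A \emph{derivation} from $F$ is a sequence of diagrams in the order $\pi$, called \emph{lines}, each of which computes
\begin{itemize}
\item a clause of $F$, or
\item $f\land g$ for two earlier lines $f$ and $g$, or
\item $\exists x\,f=f|_{x=0}\lor f|_{x=1}$ for an earlier line $f$ and a variable $x$.
\end{itemize}
As in~\cite{BussIKRS21}, a line may be any diagram that computes the required function. In a \emph{w-derivation}, the third rule is replaced by the more general weakening rule: the line computes a function implied by an earlier line. The size of a derivation is the total size of its lines. It is \emph{deterministic} if all lines are, and it is a \emph{refutation} if it ends with the constant~$0$. The same terms apply to w-derivations. Thus deterministic refutations and w-refutations are the proofs of $\Proj$ and $\Weak$, respectively. We assume that lines only use variables of $F$, since others can be fixed. We use the constant $1$ as a line freely, since it is $\exists x\,C$ for any clause $C$ in which $x$ occurs.

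If $f$ and $g$ do not depend on $x$, then
\begin{align}\label{eq:cut}
f\lor g=\exists x\,\big((f\lor x)\land(g\lor\bar x)\big).
\end{align}
In particular, a resolution step can be carried out with two deterministic lines of polynomial size. We will also need two folklore observations on weakening.

\begin{lemma}\label{lem:basic}
The following hold for every CNF-formula $F$.
\begin{enumerate}
\item\label{it:restrict} Let $\rho$ be a partial assignment and $h$ a clause or a term. A w-derivation of $g$ from $F$ of size $s$ yields a w-derivation of size $O(ns)$ of $g|_\rho\lor h$ from the initial lines $C|_\rho\lor h$ for $C\in F$. Determinism is preserved.
\item\label{it:dnf} If $F$ implies a term $h$, then $h$ has a w-derivation from $F$ with $O(m)$ lines, all of which are DNFs of size polynomial in $n+m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, replace every line $L$ by $L|_\rho\lor h$. This map commutes with conjunction and preserves implication.

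For the second, let $C_1,\ldots,C_m$ be the clauses and set $L_i:=h\lor\bigvee_{j>i}\neg C_j$. Then $L_0$ is the constant $1$, the function $L_{i-1}\land C_i$ implies $L_i$, and $L_m=h$.
\end{proof}

\section{Simulating Weakening by Quantification}\label{sct:transfer}

In this section we give two conditions on a formula that together guarantee a short refutation. The first says that resolution can collect a few prescribed literals in a clause, provided that it may pick up further literals that are false under a given assignment.

\begin{definition}
A clause $E$ over $X$ is \emph{$s$-attainable} if, for every assignment $a$ to $X$ that falsifies $E$, some clause $K\supseteq E$ that is falsified by $a$ can be derived from $F$ in at most $s$ resolution steps. The formula $F$ is \emph{$s$-flexible} if $n\ge4$ and all clauses over $X$ with at most three literals are $s$-attainable.
\end{definition}

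The second condition asks for derived clauses that provably have a unique model.

\begin{definition}
An \emph{$s$-isolation} for $F$ consists of a set $T$ of at most $s$ clauses that can be derived from $F$ in at most $s$ resolution steps, an assignment $b$ to $X$ that satisfies $T$, and a w-derivation of $t_b$ from $T$ of size at most $s$. The isolation is \emph{deterministic} if this w-derivation is.
\end{definition}

\begin{theorem}\label{thm:transfer}
If $F$ is $s$-flexible and has an $s$-isolation in the order $\pi$, then $F$ has a refutation in the order $\pi$ of size polynomial in $n+s$. If the isolation is deterministic, then so is the refutation.
\end{theorem}
\begin{proof}
Exchanging a variable with its negation changes no sizes, so we assume that $b$ sets all variables to $0$. Let $Y$ be any set of three variables and let $Z:=X\setminus Y$. We will use $Y$ as scratch space, so we first remove it from the isolation.

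\begin{claim}\label{clm:free}
In polynomially many resolution steps, one can derive a set $T'$ of clauses over~$Z$ that is satisfied by $b$ and from which $\bigwedge_{z\in Z}\bar z$ has a w-derivation $L_1,\ldots,L_r$ of polynomial size over $Z$. The latter is deterministic if the isolation is.
\end{claim}
\begin{claimproof}
It suffices to remove one variable $y$ at polynomial cost, and to do this three times. Let $T'$ consist of the clauses of $T$ in which $y$ does not occur and of all resolvents of clauses of $T$ on $y$. Since resolution is sound, $b$ satisfies $T'$. For $C\in T|_{y=0}$ and $D\in T|_{y=1}$, the function $C\lor D$ is constant $1$ or is implied by a clause of $T'$, so we get it by weakening.

Since $t_b|_{y=1}=0$, Lemma~\ref{lem:basic}(\ref{it:restrict}) with the assignment $y=1$ and $h=C$ derives $C$ from these functions. We do this for all $C\in T|_{y=0}$. Then the given w-derivation, restricted by $y=0$, derives $t_b|_{y=0}$. No line involves $y$.
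\end{claimproof}

Let $\mathcal E$ be the set of the $13$ clauses over $Y$ that have at most one negative and at most one positive literal, including the empty clause. Write $E\in\mathcal E$ as $E^-\lor E^+$, where $E^-$ is the negative and $E^+$ the positive part, and choose $y\in Y$ that does not occur in $E$. Then
\begin{align}\label{eq:split}
E\text{ is the resolvent of }E^-\lor y\in\mathcal E\text{ and }\bar y\lor E^+\in\mathcal E.
\end{align}
We now build the refutation. Call a function $f$ over $Z$ \emph{available} once the lines $f\lor E$ for all $E\in\mathcal E$ have been derived.

\begin{claim}\label{clm:closure}
Let $f$ and $g$ be available, and let $x$ be a variable of a clause $C\in T'$. Then each of $f\land g$, $f\lor g$ and $\exists x\,(C\land f)$ can be made available with $O(1)$ further lines.
\end{claim}
\begin{claimproof}
Fix $E\in\mathcal E$. For the conjunction, use $(f\lor E)\land(g\lor E)=(f\land g)\lor E$. For the disjunction, apply~\eqref{eq:cut} to the lines $f\lor E^-\lor y$ and $g\lor\bar y\lor E^+$ given by~\eqref{eq:split}. Finally, $\exists x\,C=1$ and $x$ does not occur in $E$, so
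\[
\exists x\,\big(C\land(f\lor E)\big)=\big(\exists x\,(C\land f)\big)\lor E.
\]
This gives the third operation.
\end{claimproof}

\begin{claim}\label{clm:base}
The clause $\bigvee_{z\in Z}z$ can be made available by polynomially many resolution steps.
\end{claim}
\begin{claimproof}
We first derive, for all $E\in\mathcal E$ and $z\in Z$, a clause $E\lor P$ in which $P$ is a positive clause over $Z$ that contains $z$. For every assignment $\sigma$ to $Y$ that falsifies $E$, flexibility gives a clause that contains $E\lor z$ and is falsified by $\sigma$ together with the zero assignment to $Z$. All its literals over $Z$ are therefore positive.

We remove the variables $y\in Y\setminus\var(E)$ from these clauses one after the other. Pair up the assignments that differ only in $y$. If $y$ occurs in both clauses of a pair, resolve them. Otherwise, keep one in which it does not occur. In both cases we get a clause without $y$ that contains $E\lor z$ and is falsified under both assignments. In the end, we are left with a clause $E\lor P$ as required.

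Now let $Z=\{z_1,\ldots,z_{n-3}\}$. Assume that, for every $E\in\mathcal E$, we have a clause $E\lor P$ in which $P$ is a positive clause over $Z$ that contains $z_1,\ldots,z_i$. Given $E$, use~\eqref{eq:split} and resolve this clause for $E^-\lor y$ with the clause constructed above for $\bar y\lor E^+$ and $z_{i+1}$. This gives the same statement for $i+1$. For $i=n-3$, the only possible $P$ is $\bigvee_{z\in Z}z$.
\end{claimproof}

Let $|a|$ be the number of ones in an assignment $a$ to $Z$. For a function $f$ over $Z$ and $0\le k\le|Z|$, the \emph{$k$-th slice} of $f$ is
\[
S_k(f)(a):=\begin{cases}0&\text{if }|a|<k,\\ f(a)&\text{if }|a|=k,\\ 1&\text{if }|a|>k.\end{cases}
\]
The map $S_k$ commutes with $\land$ and $\lor$. It increases the size of a diagram by at most a factor polynomial in $n$ and preserves determinism. Inside a slice, weakening by literals gives weakening by arbitrary diagrams.

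\begin{claim}\label{clm:weaken}
Assume that $S_k(f\lor\ell)$ is available for all literals $\ell$ over $Z$. If $g$ has a diagram over $Z$ of size $d$, then $O(d)$ applications of Claim~\ref{clm:closure} make $S_k(f\lor g)$ available.
\end{claim}
\begin{claimproof}
The map $h\mapsto S_k(f\lor h)$ commutes with $\land$ and $\lor$, so it suffices to build $g$ from literals with these two operations. The sinks compute $z\land\bar z$ and $z\lor\bar z$ for any $z\in Z$. If the successors of a node compute $g_0$ and $g_1$, then the node computes $(\bar x\land g_0)\lor(x\land g_1)$ if it is a decision node on $x$, and $g_0\lor g_1$ if it is a $\lor$-node.
\end{claimproof}

Call slice $k$ \emph{open} if $S_k(\ell)$ is available for all literals $\ell$ over $Z$. Since $S_0(\bar z)=1$ and $S_0(z)=\bigvee_{z'\in Z}z'$, Claim~\ref{clm:base} opens slice $0$. The next claim is the central step.

\begin{claim}\label{clm:step}
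If slice $k<|Z|$ is open, then for every $C\in T'$ and every literal $\ell$ over $Z$, the function $S_{k+1}(C\lor\ell)$ can be made available by $O(1)$ applications of Claim~\ref{clm:closure}.
\end{claim}
\begin{claimproof}
Since $b$ satisfies $C$, there is a negative literal $\bar x$ in $C$. Let $g:=\ell|_{x=1}$, which is a literal or a constant. Claim~\ref{clm:weaken} with $f=0$ makes $S_k(0)$ and $S_k(g)$ available. It thus suffices to show that
\begin{align}\label{eq:step}
S_{k+1}(C\lor\ell)=S_k(0)\land\exists x\,\big(C\land S_k(g)\big).
\end{align}
Consider an assignment $a$ to $Z$. If $|a|\le k$, both sides are $0$. Otherwise $S_k(0)(a)=1$, and we have to evaluate the quantifier. Let $a'$ be $a$ with $x$ set to $0$, and note that $a'$ satisfies~$C$.
\begin{itemize}
\item If $|a|\ge k+2$, then $|a'|>k$. So $a'$ satisfies $C\land S_k(g)$, and both sides are $1$.
\item If $|a|=k+1$ and $a$ satisfies $C$, then $a$ itself satisfies $C\land S_k(g)$, and both sides are $1$.
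\item If $|a|=k+1$ and $a$ falsifies $C$, then $a(x)=1$. The only possible witness for the quantifier is $a'$, and $|a'|=k$. So the right side is $g(a')=\ell(a)$, which is also the left side.
\end{itemize}
This proves~\eqref{eq:step}.
\end{claimproof}

Assume that slice $k<|Z|$ is open. We open slice $k+1$ by following the w-derivation $L_1,\ldots,L_r$ of Claim~\ref{clm:free}. For $i=1,\ldots,r$, we make $S_{k+1}(L_i\lor\ell)$ available for all literals $\ell$ over~$Z$.
\begin{itemize}
\item If $L_i$ is a clause of $T'$, this is Claim~\ref{clm:step}.
\item If $L_i=L_j\land L_{j'}$, we conjoin $S_{k+1}(L_j\lor\ell)$ and $S_{k+1}(L_{j'}\lor\ell)$.
\item If $L_i$ is a weakening of $L_j$, we apply Claim~\ref{clm:weaken} with $f=L_j$ and $g=L_i\lor\ell$. Here $f\lor g=L_i\lor\ell$, because $L_j$ implies $L_i$.
\end{itemize}
The last line $L_r=\bigwedge_{z\in Z}\bar z$ is $0$ on all assignments with $k+1$ ones. Hence $S_{k+1}(L_r\lor\ell)=S_{k+1}(\ell)$, and slice $k+1$ is open.

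By induction we open slice $|Z|$, and then make $S_{|Z|}(0)$ available. This function is the constant $0$. Since $\mathcal E$ contains the empty clause, we have a refutation.

We finally bound its size. Apart from the resolution steps, we have applied Claim~\ref{clm:closure} polynomially often. Every function involved is either the quantified term in~\eqref{eq:step} or of the form $S_k(f\lor h)$. In the latter case, $f$ is $0$ or some $L_j$, and $h$ is a literal, a constant, or the function at a node of the diagram for some $L_i\lor\ell$, possibly conjoined with a literal. We build the diagram for each of these functions directly from this description, so all of them obey one polynomial bound and sizes do not accumulate. Each line in the proof of Claim~\ref{clm:closure} is obtained from at most two such functions and $O(1)$ clauses by $O(1)$ restrictions, conjunctions and disjunctions, so it has polynomial size as well. If the $L_i$ are deterministic, then so are all these diagrams.
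\end{proof}

The proof uses flexibility for only $O(n)$ explicitly given pairs of a clause and an assignment. Given the isolation and the resolution derivations for these pairs, it constructs the refutation in polynomial time.

\section{A Polynomial Upper Bound for All Unsatisfiable Formulas}\label{sct:main}

We now show that, for nondeterministic BDDs, the conditions of Theorem~\ref{thm:transfer} can be met whenever the formula is not already easy for resolution. Our tool is local search. A \emph{walk in $V\subseteq X$} of length $k$ is a sequence $\rho_0,\ldots,\rho_k$ of assignments to $V$ in which $\rho_i$ arises from $\rho_{i-1}$ by flipping a variable of a clause of $F[V]$ that $\rho_{i-1}$ falsifies.

\begin{lemma}\label{lem:walk}
Let $F$ be unsatisfiable and $V\subseteq X$.
\begin{enumerate}
\item\label{it:reach} If $F[V]$ is satisfiable, then from every assignment to $V$ there is a walk in $V$ of length at most $n$ to a model of $F[V]$.
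\item\label{it:pull} Let $\rho_0,\ldots,\rho_k$ be a walk in $V$ and let $D\in F$ not be satisfied by $\rho_k$. Then at most $k$ resolution steps derive a clause $D^*$ that is not satisfied by $\rho_0$ and has the same literals outside $V$ as $D$.
\item\label{it:unit} If $F[X\setminus\{x\}]$ is satisfiable, then the unit clauses $x$ and $\bar x$ are $n$-attainable.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, fix a model of $F[V]$. Every clause of $F[V]$ that the current assignment falsifies has a variable on which this assignment differs from the model. Flipping it decreases the distance between the two.

For the second part, we go backwards along the walk, starting with $K=D$. Assume that $K$ is not satisfied by $\rho_i$, and that step $i$ flips the variable $x$ of the clause $C$. If $x$ does not occur in $K$, we keep $K$. Otherwise, $x$ occurs with opposite signs in $K$ and $C$, and all their other literals over $V$ are false under $\rho_{i-1}$. In that case we replace $K$ by the resolvent. Either way, the new clause is not satisfied by $\rho_{i-1}$. Its literals outside $V$ are unchanged because $C\in F[V]$.

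For the third part, let $V=X\setminus\{x\}$, let $\ell$ be a literal of $x$, and let $a$ falsify $\ell$. Take a walk from the restriction of $a$ to $V$ to a model of $F[V]$. This model, extended by $a(x)$, falsifies some $D\in F$. As $D\notin F[V]$, we have $\ell\in D$. Then $D^*$ contains $\ell$ and is falsified by~$a$.
\end{proof}

Call $F$ \emph{variable-minimal} if it is unsatisfiable, $X$ is not empty, and $F[V]$ is satisfiable for all proper subsets $V$ of $X$.

\begin{lemma}\label{lem:isolate}
If $F$ is variable-minimal, then at most $n^2m$ resolution steps derive a set $T$ of at most $nm$ clauses that is satisfied by exactly one assignment to $X$.
\end{lemma}
\begin{proof}
We maintain a satisfiable set $T$ of derived clauses and an assignment $\rho$ to a set $V\subseteq X$ such that every model of $T$ extends $\rho$. Initially, $T$ and $V$ are empty. When $V=X$, we are done.

If $V\ne X$, take a walk in $V$ of length at most $n$ from $\rho$ to a model $\rho'$ of $F[V]$. Let $D_1,\ldots,D_q$ be the clauses of $F$ not satisfied by $\rho'$. The clauses $D_i|_{\rho'}$ are non-empty because $\rho'$ satisfies $F[V]$, and they have no common model because $F$ is unsatisfiable. Derive $D_1^*,\ldots,D_q^*$ by Lemma~\ref{lem:walk}(\ref{it:pull}). A model of $T$ extends $\rho$, so it satisfies $D_i^*$ if and only if it satisfies $D_i|_{\rho'}$. Hence there is a smallest $i$ such that $T\cup\{D_1^*,\ldots,D_i^*\}$ is unsatisfiable.

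We add $D_1^*,\ldots,D_{i-1}^*$ to $T$. The new set is satisfiable, and all its models falsify $D_i|_{\rho'}$. So they agree on the variables of this clause. We add these variables to $V$ and extend $\rho$ accordingly. There are at most $n$ rounds, and each derives at most $m$ clauses with at most $n$ steps per clause.
\end{proof}

We turn to flexibility. The \emph{implication graph} of $F$ has the literals over $X$ as vertices, and an arc from $\bar u$ to $v$ whenever $u$ and $v$ are distinct literals of a common clause. Complementing all literals and reversing all arcs leaves this graph unchanged. So if $S$ is a strongly connected component, then so is $\bar S:=\{\bar u\mid u\in S\}$.

\begin{lemma}\label{lem:flexible}
Assume that $n\ge4$, that some clause of $F$ has at least three literals, that the implication graph is strongly connected, and that all unit clauses over $X$ are $s$-attainable, where $s\ge1$. Then $F$ is $O(n^2s)$-flexible.
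\end{lemma}
\begin{proof}
We first observe that attainability is preserved by resolution. Let $E\lor x$ be $s_1$-attainable, let $E'\lor\bar x$ be $s_2$-attainable, and let $a$ falsify the resolvent $E\lor E'$. Derive a clause containing $E\lor x$ that is false under $a$ with $x$ set to $0$, and a clause containing $E'\lor\bar x$ that is false under $a$ with $x$ set to $1$. Their resolvent contains $E\lor E'$ and is false under $a$. So $E\lor E'$ is $(s_1+s_2+1)$-attainable. The clauses of $F$ are $0$-attainable. Resolving with unit clauses thus shows that all their subclauses are $O(ns)$-attainable.

Next, let $u\lor v$ be any clause with two literals. Take a simple path $\bar u=u_0,u_1,\ldots,u_k=v$ in the implication graph, so $k<2n$. Each clause $\bar u_{i-1}\lor u_i$ is $O(ns)$-attainable. As long as there is an $i$ such that $u_{i-1}$ and $u_{i+1}$ have different variables, delete $u_i$ from the sequence and replace its two clauses by their resolvent $\bar u_{i-1}\lor u_{i+1}$. This increases the sum of the attainability bounds by one, so all clauses that arise are $O(n^2s)$-attainable.

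The final sequence consists of distinct literals and alternates between two variables, and its first and last literal have different variables. So it is either $\bar u,v$ or $\bar u,\bar v,u,v$. In the first case, $u\lor v$ is its only clause. In the second, $u\lor v$ is the clause of the middle pair $\bar v,u$. Hence all clauses with two literals are $O(n^2s)$-attainable.

Finally, some clause with three literals is $O(ns)$-attainable. In such a clause, we can exchange a literal $u$ for any literal $v$ whose variable does not occur in the clause, by resolving with $\bar u\lor v$. At most three exchanges lead to any desired set of three variables, and two exchanges through a fourth variable flip a sign. So all clauses with three literals are $O(n^2s)$-attainable. The same follows for shorter clauses, by extending them with literals that are false under the given assignment.
\end{proof}

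\begin{lemma}\label{lem:minimal}
If $F$ is variable-minimal and has no unit clause, then $F$ has a resolution refutation with $O(n^2)$ steps or is $O(n^3)$-flexible.
\end{lemma}
\begin{proof}
If $n\le3$ or all clauses have at most two literals, then resolution can derive only $O(n^2)$ different clauses, and we are in the first case. Otherwise we apply Lemma~\ref{lem:flexible}. All unit clauses are $n$-attainable by Lemma~\ref{lem:walk}(\ref{it:unit}), so we only have to show strong connectivity.

Let $S$ be a strongly connected component that no arc leaves, and let $V$ be the set of its variables. If a clause contains $\bar u$ for some $u\in S$, then all its other literals are in $S$, and there is at least one of them. So every clause with a variable in $V$ has a literal in $S$. If $S$ contained no complementary literals, we could make all of $S$ true and extend this by a model of $F[X\setminus V]$ to a model of $F$. Thus $S$ meets $\bar S$, and so $S=\bar S$.

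It follows that every clause with a variable in $V$ has all its variables in $V$. That is, $F$ is the conjunction of $F[V]$ and $F[X\setminus V]$. If $V\ne X$, both are satisfiable, which is impossible. So $S$ contains all literals.
\end{proof}

\begin{theorem}\label{thm:main}
There is a polynomial $p$ with the following property. For every unsatisfiable CNF-formula $F$ with $n$ variables and $m$ clauses and every order $\pi$, there is a refutation of $F$ by conjunction and existential quantification that has size at most $p(n+m)$ and whose lines are nondeterministic BDDs in the order $\pi$ over the variables of $F$.
\end{theorem}
\begin{proof}
As long as $F$ does not contain the empty clause, we simplify it by two rules. If $F$ has a unit clause $\ell$, we derive the clauses of $F|_{\ell=1}$ by resolution and continue with this formula. If $F[V]$ is unsatisfiable for a proper subset $V$ of the variables, we continue with $F[V]$. Both rules preserve unsatisfiability, decrease the number of variables and do not increase the number of clauses. So after at most $nm$ resolution steps, we have the empty clause or a variable-minimal formula without unit clauses.

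In the second case, by Lemma~\ref{lem:minimal}, we may assume that the formula is $O(n^3)$-flexible. Lemma~\ref{lem:isolate} gives a set $T$ with a unique model $b$. Since $T$ implies $t_b$, Lemma~\ref{lem:basic}(\ref{it:dnf}) completes this to an $s$-isolation with $s$ polynomial in $n+m$. Now Theorem~\ref{thm:transfer} applies.
\end{proof}

In particular, $\NBP$ has polynomial size refutations of all unsatisfiable CNF-formulas. We also get a limit on lower bound techniques that does not refer to any representation. A \emph{rectangle} for a partition $(X_1,X_2)$ of $X$ is a function $f_1(X_1)\land f_2(X_2)$, and a \emph{rectangle cover} of $f$ is a set of rectangles whose disjunction is $f$.

\begin{corollary}\label{cor:rectangles}
Every unsatisfiable CNF-formula has a refutation by conjunction and existential quantification with polynomially many lines such that every line has a rectangle cover of polynomial size for every partition of the variables.
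\end{corollary}
\begin{proof}
The lines of the w-derivation used for Theorem~\ref{thm:main} are DNFs of polynomial size, and this remains true after Claim~\ref{clm:free}. In Claim~\ref{clm:weaken}, use the diagrams with one path per term, in which every node computes a DNF of polynomial size. Then every line of the refutation is a combination, by $O(1)$ conjunctions and disjunctions, of such DNFs and of cardinality constraints. It thus has a diagram of polynomial size in every order.

Take an order in which $X_1$ precedes $X_2$, and group the accepting paths by the first node that tests a variable of $X_2$ or is a sink. The assignments accepted by the paths of one group form a rectangle.
\end{proof}

\section{Weakening Is Redundant for Circuits}\label{sct:circuits}

Nondeterminism entered the proof of Theorem~\ref{thm:main} only in showing that $T$ has no model other than $b$. In this section and the next, we get this from a given deterministic w-refutation instead.

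A \emph{circuit} consists of input variables and a non-empty sequence of gates $g\leftrightarrow u\land v$. Here $g$ is a literal of a new variable, and $u$ and $v$ are literals of two distinct earlier variables. Since all three literals may be negative, this includes OR-gates and negated wires. The \emph{output} $o$ is a literal of the variable of the last gate. We require, as usual, that every other variable feeds into some gate. Let $\Delta$ consist of the clauses
\[
\bar g\lor u,\qquad\bar g\lor v,\qquad g\lor\bar u\lor\bar v
\]
for all gates. The \emph{Tseitin encoding} of the circuit is $F:=\Delta\land o$.

\begin{theorem}\label{thm:circuits}
Given the Tseitin encoding $F$ of a circuit and an $\Weak$-refutation of $F$, one can compute in polynomial time an $\Proj$-refutation of $F$ with the same variable order.
\end{theorem}
\begin{proof}
A circuit with only one gate is satisfiable, so $n\ge4$. We verify the two conditions of Theorem~\ref{thm:transfer}.

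\begin{claim}\label{clm:covered}
In $O(n)$ resolution steps, one can derive for every literal $\ell\notin\{o,\bar o\}$ a clause $K_\ell$ that is either $\ell$ or $o\lor\ell$.
\end{claim}
\begin{claimproof}
We go through the gates from the last to the first and treat the literals $u,\bar u,v,\bar v$ of each. By symmetry, it suffices to explain how to get $K_u$, and how to get $K_{\bar u}$ from $K_v$.

Consider the last gate. If $o=g$, then resolving $\bar g\lor u$ with $o$ gives $u$, and resolving $g\lor\bar u\lor\bar v$ with $v$ gives $o\lor\bar u$. If $o=\bar g$, then $o\lor u$ is a clause of $F$, and resolving $g\lor\bar u\lor\bar v$ first with $o$ and then with $o\lor v$ gives $o\lor\bar u$.

Any other gate feeds into a later one, so we already have $K_g$ and $K_{\bar g}$. We get $K_u$ by resolving $\bar g\lor u$ with $K_g$. We get $K_{\bar u}$ by resolving $g\lor\bar u\lor\bar v$ with $K_{\bar g}$ and $K_v$.
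\end{claimproof}

\begin{claim}\label{clm:connected}
The implication graph of $F$ is strongly connected.
\end{claim}
\begin{claimproof}
For a gate, let $P:=\{g,u,v\}$. Its clauses give arcs in both directions between $g$ and $u$ and between $g$ and $v$, as well as an arc from $u$ to $\bar v$. So $P$ lies in one strongly connected component, and there is an arc from $P$ to $\bar P$. Let $S$ be the component containing the set $P$ of the last gate. Every other gate shares a variable with a later gate, so by induction each set $P$ lies in $S$ or in $\bar S$. Thus all literals are in $S\cup\bar S$.

Assume that $S\ne\bar S$. The last gate gives an arc from $S$ to $\bar S$, so there is no arc from $\bar S$ to~$S$. Hence all sets $P$ lie in $S$, which contains exactly one literal of each variable. Making all of $S$ true satisfies $\Delta$, and so does making all of $S$ false. One of these two assignments satisfies $o$, but $F$ is unsatisfiable.
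\end{claimproof}

The clauses without the variable of $o$ are satisfied by any evaluation of the circuit. So $o$ and $\bar o$ are $n$-attainable by Lemma~\ref{lem:walk}(\ref{it:unit}). The clauses $K_\ell$ are $O(n)$-attainable because they are derivable. Since attainability is preserved by resolution, all unit clauses are $O(n)$-attainable. By Claim~\ref{clm:connected} and Lemma~\ref{lem:flexible}, $F$ is $O(n^3)$-flexible.

For the isolation, let $b$ be any model of $\Delta$. Then $b$ falsifies $o$. Let $T$ consist of $\Delta$ and the clauses $K_\ell$ for all literals $\ell\ne\bar o$ that are true under $b$, so $b$ satisfies $T$. Apply Lemma~\ref{lem:basic}(\ref{it:restrict}) to the given w-refutation, with the empty assignment and $h=\bar o$. The resulting initial lines are constant $1$ or weakenings of clauses of $\Delta$, so we get a deterministic w-derivation of $\bar o$ from $T$. Each $\bar o\land K_\ell$ implies $\ell$, and conjoining these literals with $\bar o$ gives $t_b$.

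Theorem~\ref{thm:transfer} now yields the refutation. The only models needed in the construction, namely $b$ and the target of the walks in Lemma~\ref{lem:walk}, are found by evaluating the circuit. All other steps are explicit, so the construction takes polynomial time.
\end{proof}

\section{A Polynomial Upper Bound for Restrictions of the Pigeonhole Principle}\label{sct:php}

Let $G$ be a bipartite graph with a set $A$ of holes and a set $B$ of pigeons, and let $N(\cdot)$ denote neighborhoods. As in~\cite{Mengel23}, the formula $G\PHP$ has a variable $p_{i,j}$ for every edge between a hole $i$ and a pigeon $j$. Its clauses are
\[
\text{ALO}_j:=\bigvee_{i\in N(j)}p_{i,j}\quad\text{for }j\in B,
\qquad
\bar p_{i,j}\lor\bar p_{i,k}\quad\text{for }i\in A\text{ and distinct }j,k\in N(i).
\]
It is unsatisfiable if and only if no matching covers $B$. The usual pigeonhole principle is the case of a complete bipartite graph with $|B|=|A|+1$.

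We first prove a deterministic version of Lemma~\ref{lem:isolate} under an additional assumption. A walk $c_0,\ldots,c_k$ in $X$ is \emph{critical} if each $c_i$ falsifies exactly one clause $C_i$ of $F$. It \emph{visits} the variables of $C_0,\ldots,C_k$.

\begin{lemma}\label{lem:critical}
Let $b$ be an assignment such that every variable of $F$ is visited by a critical walk of length at most $n$ that starts in $b$. If $F$ has a deterministic w-refutation of size $s$, then $F$ has a deterministic $s'$-isolation in the same order, where $s'$ is polynomial in $n+m+s$.
\end{lemma}
\begin{proof}
Choose at most $n$ such walks that together visit all variables. Consider one of them, say $b=c_0,\ldots,c_k$, and let $V_i:=\var(C_0)\cup\dots\cup\var(C_{i-1})$ for $0\le i\le k+1$. For $i\le k$, the restrictions of $c_0,\ldots,c_i$ to $V_i$ form a walk in $V_i$, whose end we call $\rho_i$. Outside $V_i$, the assignment $c_i$ agrees with $b$.

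For every $i\le k$ and every clause $D\ne C_i$ of $F$ that is not satisfied by $\rho_i$, put the clause $D^*$ of Lemma~\ref{lem:walk}(\ref{it:pull}) for this walk in $V_i$ into $T$. Since $c_i$ satisfies $D$, it satisfies a literal of $D$ outside $V_i$. This literal is in $D^*$ and is true under $b$. Doing this for all chosen walks, we get a set $T$ that $b$ satisfies.

For a fixed walk, let $t_i$ be the term that describes $b$ on $V_i$. We give w-derivations of these terms from $T$ by induction, starting with $t_0=1$. For each $D$ as above, $t_i\land D^*$ implies $D|_{\rho_i}$. Let $h$ be the term $\neg C_i|_{\rho_i}$, which describes $b$ on $V_{i+1}\setminus V_i$. For every $D\in F$, the function $D|_{\rho_i}\lor h$ is then either constant $1$, namely if $D=C_i$ or $\rho_i$ satisfies $D$, or a weakening of $t_i\land D^*$. So Lemma~\ref{lem:basic}(\ref{it:restrict}), applied to the given w-refutation, derives $h$. We obtain $t_{i+1}=t_i\land h$.

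There are $O(n^2)$ such steps over all walks, each of polynomial size. The conjunction of the final terms of all walks is $t_b$.
\end{proof}

\begin{theorem}\label{thm:php}
Let $G$ be a bipartite graph in which no matching covers the pigeons. Then for every variable order, $G\PHP$ and each of its restrictions have $\Proj$-refutations of size polynomial in the size of $G$.
\end{theorem}
\begin{proof}
We first reduce restrictions to smaller graphs. Setting a variable to $0$ deletes an edge. If two edges at one hole are set to $1$, the restriction contains the empty clause. Otherwise, it contains the unit clause $\bar p_{i,k}$ for each unassigned edge at a hole $i$ that has an edge set to $1$. Resolving with these unit clauses gives $G'\PHP$, where $G'$ arises from $G$ by deleting the edges set to $0$ and both ends of the edges set to $1$. No matching covers the pigeons of $G'$, since it could be extended by edges set to $1$ to one covering $B$. So it suffices to refute $G\PHP$ itself.

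We simplify $G$ as long as possible. If a pigeon has no neighbor, we have the empty clause. If a pigeon $j$ has only one neighbor $i$, we use the unit clause $p_{i,j}$ to derive the restriction by $p_{i,j}=1$ and pass to a smaller graph as above. If no matching covers some proper subset of $B$, we delete all pigeons outside this subset. In the end, every pigeon has at least two neighbors, and every proper subset of $B$, but not $B$ itself, is covered by a matching.

The formula $F:=G\PHP$ then has no unit clause. It is variable-minimal, because the clauses without $p_{i,j}$ are satisfied by a matching that covers $B\setminus\{j\}$. By Lemma~\ref{lem:minimal}, we may assume that $F$ is $O(n^3)$-flexible, where $n$ is the number of edges. By Theorem~\ref{thm:transfer}, it now suffices to verify the assumptions of Lemma~\ref{lem:critical}.

Fix a pigeon $j_0$ and a matching $M$ that covers $B\setminus\{j_0\}$. Let $b$ set exactly the edges of $M$ to~$1$.

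\begin{claim}\label{clm:alternating}
We have $|N(B)|<|B|$, and every variable is visited by a critical walk of length at most $n$ that starts in $b$.
\end{claim}
\begin{claimproof}
Consider the simple paths $j_0,i_1,j_1,\ldots,i_q,j_q$ in $G$ in which each edge $i_rj_r$ is in $M$. Let $R$ be the set of their end points, including $j_0$. Every neighbor of $R$ is matched by $M$, since otherwise $M$ could be augmented to cover $B$, and its partner is in $R\setminus\{j_0\}$. So $|N(R)|<|R|$. Hence no matching covers $R$, and $R=B$.

Now follow such a path. The assignment $b$ falsifies only $\text{ALO}_{j_0}$. After setting $p_{i_1,j_0}$ to $1$, the only falsified clause is $\bar p_{i_1,j_0}\lor\bar p_{i_1,j_1}$. After then setting $p_{i_1,j_1}$ to $0$, we again have a matching, and the only falsified clause is $\text{ALO}_{j_1}$. Continuing in this way gives a critical walk that flips each edge of the path once and visits the variables of $\text{ALO}_{j_q}$. Since $R=B$ and every variable is in some $\text{ALO}_j$, the claim follows.
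\end{claimproof}

Finally, $F$ has a deterministic w-refutation of polynomial size in every order, by the usual counting argument~\cite{AtseriasKV04}. To recall it, let $x_1,\ldots,x_d$ be the variables at one hole. Conjoin the clauses $\bar x_q\lor\bar x_r$ with $q<r$, sorted by $r$ and then by $q$. Each intermediate result says that at most one of $x_1,\ldots,x_{r-1}$ is $1$, and that $x_r=1$ forces $x_1,\ldots,x_q$ to be $0$. Such a function has a BDD of size $O(n)$ in every order, and the final result is $\sum_r x_r\le1$.

Adding up these inequalities one hole at a time, by conjunction and weakening, shows that at most $|N(B)|$ variables are $1$. Adding up the clauses $\text{ALO}_j$ in the same way shows that at least $|B|$ variables are $1$. All lines involved are conjunctions of at most two cardinality constraints, and by Claim~\ref{clm:alternating} the conjunction of the two results is $0$.
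\end{proof}

Additional clauses can be ignored in a refutation. So Theorem~\ref{thm:php} also covers the functional and onto variants on these graphs, as well as the mutilated chessboard formulas in their direct encoding.

\section{Conclusion}

With reuse of lines and repeated quantification, the two operations of bucket elimination refute every unsatisfiable CNF-formula with nondeterministic BDDs of polynomial total size. With deterministic BDDs, they are as strong as weakening on Tseitin encodings of circuits, and their short refutations of the pigeonhole principle survive all restrictions and all choices of the order.

For lower bounds, Corollary~\ref{cor:rectangles} means that it cannot be enough to look for a line without a small rectangle cover. An argument has to use some restriction on the schedule, as the bounds for algorithms do, or a further property of the lines, such as having a small negation. For solvers, Theorem~\ref{thm:php} shows that the sensitivity to restrictions found in~\cite{Mengel23} comes from the bucket schedule and not from the operations. Our refutations are far from practical, however: Claim~\ref{clm:free} alone can raise the number of clauses to the eighth power.

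Some questions remain. We have not shown that $\Proj$ simulates $\Weak$ on arbitrary CNF-formulas. Does it do so on all minimally unsatisfiable ones? By Theorem~\ref{thm:transfer} and Lemma~\ref{lem:minimal}, what is missing is a deterministic version of Lemma~\ref{lem:isolate} that needs no critical walks. Next, our refutations reuse lines heavily, and we do not know if Theorem~\ref{thm:main} holds for tree-like refutations. Finally, our lines are built from DNFs and cardinality constraints, and it would be interesting to know if DNFs alone suffice.

\end{document}
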